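\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\mc}[1]{\mathcal{#1}}
\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}
\newcommand{\Cn}{C_{\mathrm{near}}}
\newcommand{\Cb}{C_{\mathrm{bal}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Coding Across Files for Load Balancing under Arbitrary Demands in Cache Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of $n$ servers, each holding replicas of at most $M$ out of $K$ files. Every cache is enlarged by a factor $1+\delta$ before the demand is known. Then an arbitrary batch of requests must be served with maximum load within a factor $\alpha$ of a target, and with communication cost within a factor $\beta$ of the nearest replica cost plus the cost of spreading the requests over the servers. Files may be split finely, and the delivery may depend on the whole batch.

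We show that coding across files achieves $\alpha,\beta=O(\delta^{-1}\log n)$ for every connected unweighted network, every replica placement and every $\delta\le1$. For constant $\delta$, no code has a better worst-case order. In contrast, coding each file separately can force $\alpha\beta^2=\Omega(n^{1/(2\delta+1)})$, even on a grid. For periodic placements on grids we determine the trade-off among all codes, linear or not. If $\alpha$ and $\beta$ lie between a large constant and $(K/M)^{1/4}$, the least overhead is
\[
\delta=\Theta\!\left(\frac{\log (K/M)}{\min(\alpha,\beta)\,\big(1+|\log(\alpha/\beta)|\big)}\right).
\]
\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Flash Crowds, Coding Across Files, Load Balancing, Communication Cost.

\section{Introduction}

This section describes the problem and our results, compares them with earlier work, and outlines the paper.

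\subsection{Motivation and Paper Contributions}

A content delivery network should answer requests from nearby servers without overloading any of them. The two goals conflict when many users in one region ask for the same file. Jafari Siavoshani, Parvaresh, Pourmiri and Shariatpanahi \cite{JPPS} showed that coding removes the conflict for well-behaved demand. If requests arrive at uniformly random servers of a grid and follow a known popularity profile, then coding each file over $\Theta(\log n)$ chunks gives constant maximum load. For Zipf profiles, the communication cost is almost that of the nearest replica strategy.

Their motivation includes flash crowds, but their request model does not produce them. A real crowd forms around a file, in a place, and at a size that are all unknown when the caches are filled. We ask how much storage it takes to be ready for \emph{every} demand, and which codes are needed.

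Fix any placement of replicas. A batch of requests has two natural costs. One is the cost of fetching each file from its nearest replica, with load ignored. The other is the cost of meeting a load target $\Lambda$ if every server had every file. A scheme is $(\alpha,\beta)$-\emph{robust} if it serves every batch with maximum load at most $\alpha\Lambda$ and with at most $\beta$ times the sum of these two costs. Its \emph{overhead} $\delta$ is the relative amount of extra storage. We allow long files and a delivery strategy that sees the whole batch. Our results are as follows.

\begin{itemize}
\item \emph{Every network.} On every connected unweighted graph, every placement can be made robust with $\alpha,\beta=O(\delta^{-1}\log n)$, for any $\delta\le1$ (Theorem~\ref{thm:general}). No symmetry or popularity information is used. For constant $\delta$ this order is optimal in the worst case (Corollary~\ref{cor:general}).

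\item \emph{The trade-off on grids.} For periodic placements, we find the least overhead up to constant factors, for all $\alpha,\beta$ between a large constant and $(K/M)^{1/4}$ (Corollary~\ref{cor:grid}). The converse holds for arbitrary cache functions (Theorem~\ref{thm:converse}). In particular, constant $\alpha$ and $\beta$ need overhead $\Omega(\log(K/M))$.

\item \emph{Files must be mixed.} For the same placements, every scheme that codes each file separately has $\alpha\beta^2=\Omega((K/M)^{1/(2\delta+1)})$ (Theorem~\ref{thm:perfile}). This covers replication and the random linear and Fountain codes of \cite{JPPS}. At constant overhead, coding across files therefore lowers the loss from polynomial to logarithmic.
\end{itemize}

The reason for the gap is simple. A code that keeps files separate must store a constant fraction of each file again at every distance scale that it protects. A parity of $D$ files protects a scale with $1/D$ of that storage, and multiplies the download by $D$. There are only logarithmically many scales, so logarithmic $D$ protects all of them.

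Three further steps make the bounds tight. We keep the loads of different scales from adding up. We match $D$ to the local growth of an arbitrary network. Finally, we prove that no code can use the same redundancy at many scales.

\subsection{Related Works}

The trade-off among storage, cost and load for random requests is studied in \cite{JPS} without coding, and in \cite{JPPS} with coding inside each file. FemtoCaching \cite{Femto} also codes inside files and assumes a known popularity. Random trees \cite{Karger} relieve hot spots by creating copies as requests arrive, whereas our caches do not change during delivery.

Batch codes \cite{IKOS} code across files to balance arbitrary requests. Closest to our scheme, Akta\c{s} et al.\ \cite{Aktas} show that XORs of several objects provide service choices with less storage and more download than replicas. These models have no distances, so the question of many scales does not arise. Work on geo-distributed storage \cite{AKC,PC} has distances and allows coding across files, but has no load constraint. For fixed demands in undirected networks, the throughput advantage of network coding is at most logarithmic \cite{BH,Cao}. The advantage here is polynomial, in a model where one placement must serve many demands. We know of no earlier tight bound on storage, cost and load together that covers arbitrary demands and arbitrary codes.

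Several of our tools are known. The code inside one cluster is parity declustering \cite{HG}, and nested parities appear in codes with hierarchical locality \cite{SAK}. Lemma~\ref{lem:promote} uses a stopping-time argument of the kind applied to Carleson measures \cite{Stein}. Lemma~\ref{lem:partition} refines the clustering of Miller, Peng and Xu \cite{MPX}, and we sum growth rates over scales as in \cite{FRT}. All the statements we need from these sources are proved below.

\subsection{Paper Structure}

Section~\ref{sec:model} gives the model. Section~\ref{sec:grid} presents the scheme and both converses for grids. Section~\ref{sec:general} treats arbitrary networks, and Section~\ref{sec:conclusion} discusses the limits of the results.

\section{System Model}\label{sec:model}

\subsection{Notation}

The network is a connected unweighted graph $G=(V,E)$ with $n\ge2$ servers. We write $\dist$ for hop distance in $G$, and $\diam(S)$ for the largest distance between two servers of $S$. For a function $x$ on $V$, let $x(A)=\sum_{s\in A\cap V}x(s)$. A family of sets is \emph{laminar} if any two members are nested or disjoint. We write $\log$ for the binary logarithm. Entropy $H$ and mutual information $I$ are measured in units of one file. All implied constants are absolute.

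A \emph{hierarchy} is a sequence of partitions of $V$, called levels, each refining the next. A \emph{cluster} is a part together with its level. The \emph{ancestors} of a cluster $S$ are $S$ and the clusters of higher levels that contain it. Descendants are defined correspondingly.

\subsection{Problem Setting}

The files $W_1,\dots,W_K$ are independent and uniform on $F$ bits. Our schemes take $F$ to be a multiple of a suitable integer, and our converses hold for every $F$. A \emph{placement} gives each server at most $M$ files, called its \emph{replicas}, so that every file appears somewhere.

As in \cite{JPPS}, a scheme has two phases. First, server $s$ stores an arbitrary function $Z_s$ of the library. The scheme has \emph{overhead} $\delta$ if
\[
H(Z_s)\le(1+\delta)M\qquad\text{for all }s.
\]
It is a \emph{per-file} scheme if $Z_s=(Z_{s,1},\dots,Z_{s,K})$, where $Z_{s,k}$ is a function of $W_k$. We write $Z_A=(Z_s)_{s\in A}$.

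Second, a batch $\mc R$ of requests arrives. Request $j$ has an origin $u_j$ and asks for $W_{k_j}$. Each server $s$ sends it a function of $Z_s$, whose entropy we denote by $x_j(s)$. These messages must determine $W_{k_j}$.

\begin{definition}[Communication Cost and Maximum Load]
The cost of request $j$ is $\mu_j=\sum_s\dist(u_j,s)\,x_j(s)$. The communication cost and the maximum load are
\[
C=\sum_j\mu_j,\qquad L=\max_s\sum_jx_j(s).
\]
\end{definition}

These are the metrics of \cite{JPPS}, except that $C$ is not divided by $n$. We compare $C$ with two quantities. The first, $\Cn$, is the sum over $j$ of the distance from $u_j$ to the nearest replica of $W_{k_j}$. The second is defined for a positive integer $\Lambda\ge|\mc R|/n$ by
\[
\Cb(\Lambda)=\min\sum_j\dist(u_j,v_j),
\]
where the minimum is over assignments $j\mapsto v_j\in V$ that use each server at most $\Lambda$ times. We call $v_j$ the \emph{delegate} of request $j$. Every request downloads at least one unit, and the assignment problem has an integral optimum. Hence any scheme with $L\le\Lambda$ has $C\ge\Cb(\Lambda)$, however large its caches are.

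\begin{definition}[Robust Scheme]
Let $\alpha,\beta\ge1$. A scheme is $(\alpha,\beta)$-\emph{robust} for a placement if, for every batch $\mc R$ and every positive integer $\Lambda\ge|\mc R|/n$, it has a delivery with
\[
L\le\alpha\Lambda,\qquad C\le\beta\,\big(\Cn+\Cb(\Lambda)\big).
\]
\end{definition}

If each server originates at most one request, then $\Cb(1)=0$, and robustness gives
\begin{equation}\label{eq:simple}
L\le\alpha,\qquad C\le\beta\,\Cn.
\end{equation}
Our converses use only such batches.

\begin{remark}
In our schemes, data read from the origin's own cache counts toward its load. Our converses hold even if $Z_{u_j}$ is available for free, as it is in \cite{JPPS}. Let $\hat x_j$ be $x_j$ with one extra unit at $u_j$. Under either convention, every $A\subseteq V$ satisfies
\begin{equation}\label{eq:cut}
I(W_{k_j};Z_A)\ge1-\min\big(1,\hat x_j(V\setminus A)\big).
\end{equation}
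This is trivial if $u_j\notin A$. Otherwise $Z_A$ and the messages from outside $A$ determine the file.
\end{remark}

\section{Robust Load Balancing in Grid Networks}\label{sec:grid}

In this section $G$ is the $\sqrt n\times\sqrt n$ grid. We first give the scheme and then the converses.

\subsection{The Coded Scheme}

Every server keeps its replicas in slots $1,\dots,M$, with empty slots set to zero. Algorithm~\ref{alg:place} adds parities to one cluster.

\begin{algorithm}[H]
\caption{Parity placement in a cluster $S$}\label{alg:place}
\begin{algorithmic}[1]
\Require an integer group size $D\ge1$
\If{$|S|>D$}
\For{each slot $m$}
\State Split slot $m$ of each $s\in S$ into equal chunks, one for each $D$-subset $T\subseteq S$ with $s\in T$
\State For each $T$, form the XOR of its $D$ chunks
\State Split each XOR into $|S|$ equal shares, and store one share at each server of $S$
\EndFor
\EndIf
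\end{algorithmic}
\end{algorithm}

Any replica in $S$ can now be recovered with the traffic spread over $S$ (Lemma~\ref{lem:parity}). Given a hierarchy with such parities, Algorithm~\ref{alg:deliver} chooses a cluster for each request. The rule in line~3 is specified in the proofs.

\begin{algorithm}[H]
\caption{Delivery for a batch $\mc R$ and a target $\Lambda$}\label{alg:deliver}
\begin{algorithmic}[1]
\State Choose delegates $v_j$ attaining $\Cb(\Lambda)$. Let $h_j$ be the holder of $W_{k_j}$ nearest to $v_j$, and let $d_j=\dist(v_j,h_j)$
\State If $d_j=0$, send the file from $v_j$ to $u_j$
\State Assign each other request to a cluster $S_j\ni h_j$ whose level is determined by $d_j$
\State Move requests to ancestor clusters by Lemma~\ref{lem:promote}
\State Serve each request from its cluster by Lemma~\ref{lem:parity}
\end{algorithmic}
\end{algorithm}

Let $\rho_j$ be $\dist(u_j,v_j)$ plus the distance from $u_j$ to the nearest replica of $W_{k_j}$. Then
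\begin{equation}\label{eq:rho}
\begin{gathered}
d_j\le\rho_j,\qquad\dist(u_j,h_j)\le2\rho_j,\\
\sum\nolimits_j\rho_j=\Cn+\Cb(\Lambda).
\end{gathered}
\end{equation}

\begin{thm}[Achievability on the Grid]\label{thm:grid}
Suppose that every server of the grid has a replica of every file within distance $R\ge2$. For all integers $D,b\ge1$, there is a scheme with overhead
\[
\delta=\frac1D\left\lceil\frac{\log R}{b}\right\rceil
\]
that is both $(289D,\,6\cdot2^bD)$-robust and $(289\cdot4^bD,\,6D)$-robust. For $D=1$ it is a per-file scheme.
\end{thm}

\begin{proof}
Let $J=\lceil\log\sqrt n\rceil$. Halving both sides of the grid repeatedly, as evenly as possible, gives a hierarchy of rectangles. At level $i\le J$ their sides have between $2^{i-1}$ and $2^i$ servers. At every level above $J$, let $V$ be the only cluster.

Keep the levels $0,b,2b,\dots,b\lceil(\log R)/b\rceil$ and run Algorithm~\ref{alg:place} in all their clusters. Level $0$ consists of singletons and stores nothing. The overhead now follows from Lemma~\ref{lem:parity}, which is stated after this proof together with Lemma~\ref{lem:promote}.

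For the first guarantee, assign request $j$ to the lowest kept level $i$ with $2^i\ge d_j$, and put $(t,t')=(1,2^b)$. For the second, use the highest kept level with $2^i\le d_j$, and put $(t,t')=(2^b,1)$. In both cases
\[
d_j\le t\,2^i,\qquad\diam(S_j)\le2t'd_j.
\]

\textbf{Maximum load.} Let $S$ be a cluster of level $i\le J$. A request assigned to a descendant of $S$ has its delegate within distance $t2^i$ of $S$. So there are at most
\[
(3t2^i)^2\Lambda\le36t^2\Lambda|S|
\]
such requests. The last bound also holds for $S=V$, since $|\mc R|\le n\Lambda$. Thus Lemma~\ref{lem:promote} applies with $A=36t^2\Lambda$. Line~2 adds at most $\Lambda$ to each load. By the two lemmas,
\[
L\le\Lambda+2D\cdot4A\le289t^2D\Lambda.
\]

\textbf{Communication cost.} Serving request $j$ from a cluster $S\ni h_j$ costs at most $D(\dist(u_j,h_j)+\diam(S))$. Lemma~\ref{lem:promote} at most doubles the number of requests in each cluster. By \eqref{eq:rho},
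\[
C\le2D\sum_j\rho_j+2D\sum_{j:d_j>0}\diam(S_j)\le6t'D\sum_j\rho_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:parity}
Algorithm~\ref{alg:place} adds at most $M/D$ to each cache of $S$. Any replica in $S$ can then be recovered with total download at most $D$, where only servers of $S$ send and each sends at most $2D/|S|$.
\end{lemma}

\begin{proof}
Let $N=|S|$. If $N\le D$, the holder sends the file. Otherwise each slot adds $\binom ND/\big(N\binom{N-1}{D-1}\big)=1/D$ to each cache.

To recover a replica held by $h$, download the XOR and the other $D-1$ chunks for every $T\ni h$. The total is $D$. A fixed server $s\ne h$ lies in a fraction $(D-1)/(N-1)$ of these sets. So each server sends at most $(D-1)/(N-1)+1/N\le2D/N$.
\end{proof}

\begin{lemma}\label{lem:promote}
In any hierarchy, let $f(S)$ requests be assigned to each cluster $S$. Suppose that the descendants of every $S$ hold at most $A|S|$ requests in total, where $A>0$. Then each request can be moved to an ancestor of its cluster so that the new counts satisfy
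\[
f'(S)\le2f(S),\qquad\sum_{S\ni s}\frac{f'(S)}{|S|}\le4A
\]
for all clusters $S$ and all servers $s$.
\end{lemma}

\begin{proof}
Let $\sigma(S)$ be the sum of $f(T)/|T|$ over the ancestors $T$ of $S$. Call $S$ \emph{stopping} if $\sigma(S)\ge A$ and no proper ancestor has this property. Stopping clusters are disjoint. They satisfy $\sigma(S)\le2A$, because $f(S)/|S|\le A$.

Take all requests in proper descendants of a stopping cluster $S$. Split each of them among the ancestors $T$ of $S$, giving $T$ the fraction $f(T)/(|T|\sigma(S))$. There are at most $A|S|$ such requests, so $T$ receives at most $f(T)|S|/|T|$ from below $S$. Summing over the stopping clusters inside $T$, it receives at most $f(T)$ in all.

This is a fractional bipartite assignment with integer capacities $f(T)$. Hence there is an integral assignment with the same capacities and the same allowed moves. It gives $f'\le2f$, and $f'=0$ strictly below stopping clusters. The sum at any server is therefore at most $2\cdot2A$.
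\end{proof}

\subsection{Lower Bounds}

Let $p\le\sqrt n$ be a positive integer. Call a placement $p$-\emph{separated} if every server has $M$ replicas and no $p\times p$ square contains the same file twice. The main example is the \emph{periodic} placement of $K=p^2M$ files, in which the files of a server depend on its two coordinates modulo $p$. For $p=\sqrt n$ it has one replica of each file.

A single request made at a holder of its file has $\Cn=0$. So every robust scheme satisfies
\begin{equation}\label{eq:home}
I(W_k;Z_v)=1\quad\text{whenever $v$ has a replica of $W_k$.}
\end{equation}

\begin{thm}[Converse for All Codes]\label{thm:converse}
Let $p$ be sufficiently large and let $1\le\alpha,\beta\le\sqrt p$. Put $\kappa=\min(\alpha,\beta)$ and $B=\max(\alpha,\beta)/\kappa$. Every $(\alpha,\beta)$-robust scheme for a $p$-separated placement on the grid has
\[
\delta=\Omega\!\left(\frac{\log p}{\kappa\log(2B)}\right).
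\]
\end{thm}

\begin{proof}
We mark random squares of many sizes as holes. We show that a replica in a hole is, on average, at least half known to a set of servers outside that hole. These sets form a laminar family, so their information can be added by Lemma~\ref{lem:laminar}. That lemma and Lemma~\ref{lem:cells} follow this proof.

Let $b=\lceil\log(2B)\rceil$. For $i\ge0$ put $a_i=2^i$ and $w_i=a_i\lceil2\sqrt\alpha\,\rceil$, so that
\[
2a_i\sqrt\alpha\le w_i\le3a_i\sqrt\alpha.
\]
Let $\mc I$ be the set of multiples $i\ge0$ of $b$ with $w_i\le p/(128\beta)$. It contains every such multiple with $2^i\le p^{1/4}/384$. Hence
\begin{equation}\label{eq:levels}
|\mc I|=\Omega\big((\log p)/b\big).
\end{equation}

\textbf{Step 1: Test batches.} Fix $i\in\mc I$ and write $a=a_i$, $w=w_i$. Starting from a corner, tile the grid with aligned blocks of $w$ rows and $4w$ columns, and discard incomplete blocks. Each block consists of four $w\times w$ squares. Call the first its \emph{home square} and the third its \emph{crowd square}. Since $4w\le\sqrt n$, the home squares contain at least $n/16$ servers, and so do the crowd squares.

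There is one test batch for each position in a $w\times w$ square and each slot. In every block, every server of the crowd square requests the file at that position and slot of the home square. We call this replica the \emph{target} of the request. Over all test batches, each replica in a home square is the target of exactly $w^2$ requests.

A bar will denote the average over all requests of all test batches of level $i$. Every origin is within distance $4w$ of its target. By \eqref{eq:simple},
\begin{equation}\label{eq:averages}
\overline{\mu_j}\le4\beta w,\qquad\overline{x_j(V)}\le16\alpha.
\end{equation}

\textbf{Step 2: A random laminar family.} Let $a_*$ be the largest power of two not exceeding $p$. Shift the dyadic partitions of $\mathbb Z^2$ by one uniform vector in $\{0,\dots,a_*-1\}^2$. A \emph{cell of level $i$} is a shifted square of side $a_i$, and a \emph{root} is one of side $a_*$. For any power of two $a'\le a_*$, two servers at distance $d$ lie in different squares of side $a'$ with probability at most $d/a'$.

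For $i\in\mc I$, call a cell of level $i$ \emph{eligible} if it meets a home square of level $i$. Given the shift, make each eligible cell a \emph{hole} independently with probability
\[
\theta=\frac1{3000\kappa}.
\]
The \emph{parent} $Q^+$ of a hole $Q$ is the smallest hole or root that properly contains it, and $Q$ is a \emph{child} of $Q^+$. For a hole $Q$ of level $i$, let $S_Q$ be the set of servers of $Q^+$ that lie in no child of $Q^+$ of level at least $i$.

The sets $S_Q$ form a laminar family. Sets with the same parent are nested, and sets with disjoint parents are disjoint. If $P^+\subsetneq Q^+$, then $S_P$ lies in one child of $Q^+$, whose servers are all inside $S_Q$ or all outside it.

To a replica of $W_k$ at $v$, attach the set $\{v\}$ and the sets $S_Q$ for all holes $Q\ni v$. These sets are pairwise disjoint, since the holes containing $v$ form a chain and $S_Q\subseteq Q^+\setminus Q$. Different replicas of one file lie in different roots, so their sets are disjoint too. Lemma~\ref{lem:laminar} and \eqref{eq:home} now give, for every outcome,
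\begin{equation}\label{eq:budget}
\sum_{\text{replicas }(v,k)}\ \sum_{\text{holes }Q\ni v}I(W_k;Z_{S_Q})\le\delta Mn.
\end{equation}

\textbf{Step 3: The information in $S_Q$.} Fix a test request $j$ of level $i$, with origin $u$ and target at $v$. Let $Q$ be the cell of level $i$ containing $v$. It is eligible for every shift. Conditioning on $Q$ being a hole therefore changes neither the law of the shift nor that of the other holes. All expectations in this step are conditioned in this way.

For a cell or root $P$, let $P^\dagger$ be whichever of $V\cap P$ and $V\setminus P$ does not contain $v$. A server outside $S_Q$ lies outside $Q^+$ or in a child of $Q^+$ of level at least $i$. So it lies in $Q$, in another hole of level $i$, or in $P^\dagger$, where $P$ is the root of $v$ or a hole of level above $i$. By \eqref{eq:cut},
\[
1-I(W_{k_j};Z_{S_Q})\le X_1+X_2+X_3+X_4,
\]
where
\begin{align*}
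X_1&=x_j(Q),\\
X_2&=\textstyle\sum_{\text{holes }P\ne Q\text{ of level }i}x_j(P),\\
X_3&=\min(1,\hat x_j(P^\dagger))\quad\text{for the root $P$ of $v$},\\
X_4&=\textstyle\sum_{\text{holes }P\text{ of level}>i}\min(1,\hat x_j(P^\dagger)).
\end{align*}
We may use $x_j$ in $X_1$ and $X_2$ because every eligible cell of level $i$ is at distance at least $w-a\ge w/2$ from every crowd square. We bound the four terms on average over $j$.

\emph{First term.} The cell $Q$ sends at most $\alpha a^2$ in total to the $w^2$ requests with the same target. Hence $\overline{\Ex{X_1}}\le\alpha a^2/w^2\le1/4$.

\emph{Second term.} The eligible cells of level $i$ send request $j$ at most $x_j(V)$, and also at most $2\mu_j/w$. By \eqref{eq:averages},
\[
\overline{\Ex{X_2}}\le\theta\min(16\alpha,8\beta)\le16\theta\kappa.
\]

\emph{Third term.} If $u$ and $v$ share a root, then $X_3$ is at most the download from outside the root of $u$. Otherwise it is at most $1$. Hence
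\[
\overline{\Ex{X_3}}\le\frac{\overline{\mu_j}+4w}{a_*}\le\frac{16\beta w}{p}\le\frac18.
\]

\emph{Fourth term.} Fix a level of $\mc I$ above $i$, with side $a'$. Let $P_u$ be its cell containing $u$, and put
\[
\Psi=\sum_{P\ne P_u}\min(1,x_j(P)),
\]
where $P$ ranges over the cells of this level. Consider the sum of $\min(1,\hat x_j(P^\dagger))$ over all these cells. If $v\in P_u$, it is at most $2\Psi$. Otherwise it is at most $\Psi+2$. The second case has probability at most $\min(1,4w/a')\le(4w/a')^{2/3}$.

By Lemma~\ref{lem:cells}, concavity and \eqref{eq:averages}, this level contributes at most $36\theta(4\beta w/a')^{2/3}$ to $\overline{\Ex{X_4}}$. The smallest possible $a'$ is $2^ba\ge2Ba$. Checking the cases $\alpha\le\beta$ and $\alpha>\beta$ gives $\beta\sqrt\alpha/B\le\kappa^{3/2}$. Therefore $4\beta w/(2^ba)\le6\kappa^{3/2}$, and summing over $a'$ yields
\[
\overline{\Ex{X_4}}\le\frac{36\cdot6^{2/3}}{1-2^{-2/3}}\,\theta\kappa\le330\,\theta\kappa.
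\]

The four bounds add up to at most $\frac14+\frac18+\frac{346}{3000}<\frac12$.

\textbf{Step 4: Summation.} At each level $i\in\mc I$, at least $Mn/16$ replicas lie in home squares. Each of them lies in a hole of level $i$ with probability $\theta$. By Step~3, the conditional expectation of its term in \eqref{eq:budget} is at least $1/2$ on average over these replicas. Taking expectations in \eqref{eq:budget} gives $\delta\ge\theta|\mc I|/32$. Together with \eqref{eq:levels}, this proves the theorem.
\end{proof}

\begin{lemma}\label{lem:laminar}
Let $(k_c,S_c)$, $c\in\mc C$, be finitely many pairs of a file index and a set of servers. Suppose that the sets form a laminar family, and that $S_c\cap S_{c'}=\emptyset$ whenever $c\ne c'$ and $k_c=k_{c'}$. Then
\[
\sum_{c\in\mc C}I(W_{k_c};Z_{S_c})\le\sum_{s\in V}H(Z_s).
\]
\end{lemma}

\begin{proof}
Discard the empty sets, and write $W_{\mc C}=(W_{k_c})_{c\in\mc C}$. We show by induction on $|\mc C|$ that every $A\subseteq V$ containing all the sets satisfies
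\[
\sum_{c\in\mc C}I(W_{k_c};Z_{S_c})+H(Z_A\mid W_{\mc C})\le\sum_{s\in A}H(Z_s).
\]
For empty $\mc C$, this is subadditivity of entropy.

Otherwise choose a pair $(k,S)$ with $S$ maximal. Divide the other pairs into $\mc C_1$, with sets inside $S$, and $\mc C_2$, with sets inside $A\setminus S$. File $k$ does not occur in $\mc C_1$, so it is independent of $W_{\mc C_1}$. Hence
\begin{align*}
I(W_k;Z_S)&\le I(W_k;Z_S\mid W_{\mc C_1})\\
&\le H(Z_S\mid W_{\mc C_1})-H(Z_S\mid W_{\mc C}).
\end{align*}
Also,
\[
H(Z_A\mid W_{\mc C})\le H(Z_S\mid W_{\mc C})+H(Z_{A\setminus S}\mid W_{\mc C_2}).
\]
Add these inequalities, and apply the induction hypothesis to $\mc C_1$ in $S$ and to $\mc C_2$ in $A\setminus S$.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $x\ge0$ be a function on the grid, let $u$ be a server, and put $\mu=\sum_s\dist(u,s)x(s)$. For a uniformly shifted partition into squares of side $a$,
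\[
\Ex{\sum\nolimits_{P\not\ni u}\min(1,x(P))}\le17(\mu/a)^{2/3}.
\]
\end{lemma}

\begin{proof}
The expected mass outside the square of $u$ is at most $\mu/a$, which suffices if $\mu\le a$. Otherwise let $z=(\mu/a)^{1/3}>1$. At most $(2z+2)^2\le16z^2$ squares come within distance $za$ of $u$, and each contributes at most $1$. The other squares have total mass at most $\mu/(za)=z^2$.
\end{proof}

For per-file schemes, a shorter argument gives a much larger bound.

\begin{thm}[Converse for Per-File Codes]\label{thm:perfile}
Let $p\ge2$ and $q=\lceil50\beta\sqrt\alpha\,\rceil$. Every $(\alpha,\beta)$-robust per-file scheme for a $p$-separated placement on the grid has
\[
\delta\ge\frac12\left\lfloor\frac{\log(p/2)}{\log q}\right\rfloor.
\]
Consequently, $\alpha\beta^2=\Omega\big(p^{2/(2\delta+1)}\big)$.
\end{thm}

\begin{proof}
Let $m$ be the integer part in the statement. Fix a replica of $W_k$ at $v$, and let $a=q^t$ with $0\le t<m$. Put $w=a\lceil4\sqrt\alpha\,\rceil$, so that $10\beta w\le qa\le p/2$. Let every server in a $w\times w$ square containing $v$ request $W_k$. Let $x$ be the average of the vectors $\hat x_j$ in this batch.

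By \eqref{eq:simple}, $x(s)\le2\alpha/w^2$ for every $s$. There are at most $2a^2$ servers at distance less than $a$ from $v$, so they carry mass at most $1/4$. The average cost of a request is at most $2\beta w$. Servers at distance at least $qa$ from $v$ are at distance at least $8\beta w$ from every origin, so they also carry mass at most $1/4$.

Let $A_t=\{s:q^t\le\dist(s,v)<q^{t+1}\}$. By \eqref{eq:cut} and the per-file property,
\[
\sum_{s\in A_t}H(Z_{s,k})\ge I(W_k;Z_{A_t})\ge\frac12.
\]
The sets $\{v\},A_0,\dots,A_{m-1}$ are disjoint. They are also disjoint from the corresponding sets of other replicas of $W_k$, which are at distance at least $p$ from $v$. With \eqref{eq:home}, each of the $Mn$ replicas accounts for storage $1+m/2$. Thus $\delta\ge m/2$.

Finally, $q^{2\delta+1}\ge q^{m+1}>p/2$ and $q\le51\beta\sqrt\alpha$, which gives the last claim.
\end{proof}

For periodic placements, the three theorems determine both trade-offs.

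\begin{cor}\label{cor:grid}
Consider a periodic placement on the grid with $K/M$ sufficiently large, and let $1156\le\alpha,\beta\le(K/M)^{1/4}$. The least overhead of an $(\alpha,\beta)$-robust scheme is
\[
\Theta\!\left(\frac{\log(K/M)}{\min(\alpha,\beta)\,\big(1+|\log(\alpha/\beta)|\big)}\right).
\]
Among per-file schemes, it is $\Theta\big(\log(K/M)/\log(\alpha\beta)\big)$.
\end{cor}

\begin{proof}
The lower bounds are Theorems~\ref{thm:converse} and~\ref{thm:perfile} with $p=\sqrt{K/M}$. In the latter, $q\le51p^{3/4}$, so the integer part is at least one.

For the upper bounds, apply Theorem~\ref{thm:grid} with $R=2p$. Use its first guarantee if $\alpha\le\beta$ and its second otherwise. With $\kappa$ and $B$ as in Theorem~\ref{thm:converse}, take $D=\lfloor\kappa/1156\rfloor$ and $b=1+\lfloor\log_4B\rfloor$. For per-file schemes, take $D=1$ and $b=\lfloor\log_4(\max(\alpha,\beta)/289)\rfloor$. In both cases $1\le b\le\log R$, so the ceiling costs at most a factor of two.
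\end{proof}

\section{Robust Load Balancing in General Networks}\label{sec:general}

On the grid, a cluster that protects distance scale $r$ has diameter $O(r)$. In a general network its diameter may have to be much larger. We compensate by giving wide clusters smaller parity groups. This costs storage, but the relative widths of the clusters around one server add up to only $O(\log n)$ in expectation.

\begin{thm}[Achievability on Every Network]\label{thm:general}
For every connected unweighted graph, every placement and every $\delta>0$, there is an $(\alpha,\beta)$-robust scheme with overhead $\delta$ and
\[
\alpha=O\!\left(1+\frac{\log n}{\delta}\right),\qquad
\beta=O\!\left(\log n+\frac{\log n}{\delta}\right).
\]
\end{thm}

\begin{proof}
\textbf{Hierarchies.} Let $J=\lceil\log(18n)\rceil$. For $i=0,\dots,J$, draw the partition of Lemma~\ref{lem:partition}, stated below, with $r=2^i$. Let level $i$ be the common refinement of the partitions with indices $i,\dots,J$. Write $S_i(s)$ for its cluster containing $s$. The lemma gives
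\begin{equation}\label{eq:sep}
\Pr{S_i(s)\ne S_i(s')}\le6\dist(s,s')/2^i.
\end{equation}
Since $1\le\Phi_r(s)\le n$, its diameter bounds telescope to
\begin{equation}\label{eq:width}
\sum_{i=0}^J\Ex{1+\frac{\diam(S_i(s))}{2^i}}\le\Gamma,
\end{equation}
where $\Gamma=7(J+1)+12\ln n=O(\log n)$.

There are finitely many hierarchies. Replace their probabilities by rational ones, increasing none by a factor above $3/2$. This gives the uniform distribution on a list of $\ell$ hierarchies, with repetitions and with $\ell$ even. For this list, \eqref{eq:sep} and \eqref{eq:width} hold with an extra factor $3/2$.

\textbf{Placement.} Encode each file by a Reed--Solomon code into $\ell$ blocks of size $2/\ell$, any $\ell/2$ of which determine the file. A holder can compute all blocks of its replicas, so they need no storage. Put $D=\lceil3\Gamma/\delta\rceil$. In every cluster $S$ of level $i$ of the $t$-th hierarchy, run Algorithm~\ref{alg:place} on the $t$-th blocks with group size
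\[
D_S=\left\lceil\frac{D}{1+\diam(S)/2^i}\right\rceil\le D.
\]
By Lemma~\ref{lem:parity} and \eqref{eq:width}, each cache grows by at most $2\cdot\frac32\Gamma M/D\le\delta M$.

\textbf{Delivery.} Perform lines~1 and~2 of Algorithm~\ref{alg:deliver}. For each remaining request $j$, choose the level $i_j\le J$ with $18d_j\le2^{i_j}<36d_j$. Call a hierarchy \emph{good} for $j$ if $v_j\in S_{i_j}(h_j)$. By \eqref{eq:sep}, at most a fraction $\frac32\cdot\frac13=\frac12$ of the list is not good.

In each hierarchy, take the requests for which it is good and assign each to $S_{i_j}(h_j)$. Perform lines~4 and~5 to deliver the corresponding blocks. Every request obtains at least $\ell/2$ blocks, and so decodes its file.

\textbf{Maximum load.} A request assigned to a descendant of $S$ has its delegate in $S$. So Lemma~\ref{lem:promote} applies with $A=\Lambda$. In each hierarchy a server sends at most $8D\Lambda$ blocks. Hence $L\le\Lambda+16D\Lambda$.

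\textbf{Communication cost.} A cluster of level $i$ satisfies
\[
D_S\diam(S)\le D\,2^i+\diam(S).
\]
Lemma~\ref{lem:promote} at most doubles the number of requests in each cluster. By \eqref{eq:rho}, the cost in one hierarchy, measured in blocks, is at most
\[
\sum_{j:d_j>0}\Big(2D\rho_j+2D\,2^{i_j}+2\diam\big(S_{i_j}(h_j)\big)\Big).
\]
By \eqref{eq:width}, the average of the last diameter over the list is at most $\frac32\Gamma2^{i_j}$. Also $2^{i_j}<36\rho_j$, and a request served in line~2 costs at most $\rho_j$. Therefore $C=O(D+\Gamma)\sum_j\rho_j$, as required.
\end{proof}

\begin{lemma}\label{lem:partition}
For $r>0$, let $\Phi_r(s)=\sum_{c\in V}e^{-\dist(s,c)/r}$. There is a random partition of $V$ that separates any $s,s'$ with probability at most $3\dist(s,s')/r$, and whose part $P(s)$ containing $s$ satisfies
\[
\Ex{\diam(P(s))}\le6r+12r\ln\frac{\Phi_{2r}(s)}{\Phi_r(s)}.
\]
\end{lemma}

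\begin{proof}
Draw independent exponential variables $\xi_c$ of mean one for $c\in V$, and an independent uniform $\eta\in[0,1)$. The \emph{center} $c(s)$ is the server $c$ that minimizes the score $\xi_ce^{\dist(s,c)/r}$. Put $\tau(s)=\dist(s,c(s))$. Two servers lie in the same part if they have the same center and the same value of
\[
\big\lfloor\ln(1+\tau(s)/r)+\eta\big\rfloor.
\]

The scores at $s$ are independent exponential variables with rates $y_c=e^{-\dist(s,c)/r}$. So $\Pr{c(s)=c}=y_c/\Phi_r(s)$.

Let $d=\dist(s,s')$. If the score of $c$ at $s$ beats all others by a factor above $e^{2d/r}$, then $c$ is the center of both $s$ and $s'$. This event has probability
\[
\frac{y_c}{y_c+e^{2d/r}\sum_{c'\ne c}y_{c'}}\ge e^{-2d/r}\frac{y_c}{\Phi_r(s)}.
\]
Summing over $c$, the centers differ with probability at most $2d/r$. If they agree, the two logarithms differ by at most $d/r$. The integer parts then differ with probability at most $d/r$. This proves the first claim.

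Every $s'\in P(s)$ has $r+\tau(s')\le e\,(r+\tau(s))$. Hence $\diam(P(s))\le6(r+\tau(s))$. By Jensen's inequality,
\[
e^{\Ex{\tau(s)}/(2r)}\le\Ex{e^{\tau(s)/(2r)}}=\frac{\Phi_{2r}(s)}{\Phi_r(s)},
\]
which proves the second claim.
\end{proof}

\begin{cor}\label{cor:general}
Let $n$ be a sufficiently large perfect square and let $n^{-1/8}\le\delta\le1$. The least $\kappa$ such that every placement on every connected unweighted $n$-server graph has a $(\kappa,\kappa)$-robust scheme with overhead $\delta$ is $\Theta(\delta^{-1}\log n)$. For per-file schemes it is $\Omega(n^{1/(6\delta+3)})$.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:general}. For the lower bounds, take the grid with the periodic placement for $p=\sqrt n$. If $\kappa\le n^{1/4}$, Theorem~\ref{thm:converse} with $B=1$ gives $\kappa=\Omega(\delta^{-1}\log n)$. If $\kappa>n^{1/4}$, this bound follows from $\delta\ge n^{-1/8}$. The last statement follows from Theorem~\ref{thm:perfile}.
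\end{proof}

\begin{remark}\label{rem:stateless}
Suppose that each server originates at most $\Lambda$ requests. Then we may take $v_j=u_j$ and omit line~4 of Algorithm~\ref{alg:deliver}. The delivery of a request now depends only on its origin and its file, so no load queries are needed, as in \cite{JPPS}. The cost bounds of Theorems~\ref{thm:grid} and~\ref{thm:general} then hold for each request separately. Every cluster still has $f(S)/|S|\le A$, so the load bounds grow by at most the number of levels, which is $O(\log n)$.
\end{remark}

\section{Discussions and Concluding Remarks}\label{sec:conclusion}

For random demand with a known profile, coding inside files gives constant load at nearly the cost of the nearest replica strategy \cite{JPPS}. We have shown that no code with constant overhead gives constant load and cost factors for all demands and placements. Logarithmic factors are achievable on every network, and on the grid this requires coding across files. Table~\ref{tab:summary} summarizes the results for grids.

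\begin{table}[t]
\centering
\caption{Periodic placements on the grid, with $N=K/M$. Implied constants here may depend on the fixed parameters.}\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
 & Per-file & All codes\\
\hline
Least $\alpha=\beta$ for fixed $\delta\ge1$ & $N^{\Theta(1)}$ & $\Theta(\log N)$\\
\hline
Least $\delta$ for $\alpha=\beta=\log N$ & $\Theta\big(\frac{\log N}{\log\log N}\big)$ & $\Theta(1)$\\
\hline
Least $\delta$ for large fixed $\alpha,\beta$ & $\Theta(\log N)$ & $\Theta(\log N)$\\
\hline
\end{tabular}
\end{table}

The results have three limitations. First, the tight bounds use a delivery that sees the whole batch. The version in Remark~\ref{rem:stateless} loses a logarithmic factor in load, and the best online guarantee is not determined here. Second, our converses are proved for separated placements on grids, so particular networks or placements may allow better factors. Third, the grid scheme decodes by XORs alone, but it splits files into many chunks, and a request may contact every server of its cluster. We do not know whether the same trade-off can be achieved with the $O(\log n)$ chunks that suffice for random demand.

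\end{document}
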